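# Random Markov matrices of low entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform ensemble of $d\times d$ Markov matrices is conditioned on the entropy growth rate $h$ lying at least $x$ below its typical value $m\approx\log d$, where $0\le x\le m-1/\log d$. The logarithm of the probability of this event is found up to $o(d)$. The conditioned ensemble is proven to undergo, as $d\to\infty$, a discontinuous transition at an explicit point $x_{\rm c}$ of order $\sqrt{(\log d)/d}$. Below the transition the stationary distribution is asymptotically uniform and the correlation decay time obeys $h\tau_{\rm c}\to2$. Above it exactly one state is almost absorbing, this state is entered at twice the usual rate, and $\tau_{\rm c}\sim\frac d2(1-h/m)$. The upper tail of a single stationary probability is also obtained, and its rate changes form at the value $2/d$.

## 1. Introduction

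A Markov chain on $d$ states is given by a matrix $M$ with non-negative elements and unit row sums. When only $d$ is known, the natural model is the uniform measure $\mathbb P$ on such matrices, under which the rows $M_i$ are independent and uniform on the simplex. Almost surely the stationary distribution $\pi=\pi M$ is unique. The entropy growth rate and the correlation decay time are
$$
h=\sum_i\pi_iU_i,\qquad U_i=-\sum_jM_{ij}\log M_{ij},\qquad \tau_{\rm c}=-\frac1{\log|\nu|},
$$
where $\nu$ is an eigenvalue of second largest modulus. For a typical matrix, $|\nu|$ is of order $d^{-1/2}$ and $h$ is close to
$$
m=\mathbb EU_i=\sum_{k=2}^d\frac1k=\log d+\gamma-1+O(1/d),
$$
with $\gamma$ the Euler constant. Hence $h\tau_{\rm c}\to2$.

Chains that model dynamical systems or information sources often have an entropy far below $\log d$. We therefore ask: *what does a random Markov matrix look like if its entropy is known to be low, and does the entropy then determine the correlation decay time?*

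We condition on $h\le m-x$, with $0\le x\le m-1/\log d$, and show that two mechanisms compete. Either all rows lose a little entropy, or one state becomes a trap and collects stationary probability. The second mechanism takes over at
$$
x_{\rm c}=\sigma\sqrt{\frac{\log d-\log\log d+2\log(e\sigma/4)}{d}},\qquad \sigma^2=2\zeta(2)-3=0.2898\ldots \tag{1}
$$
There $\tau_{\rm c}$ jumps from $2/\log d$ to $\frac\sigma2\sqrt{d/\log d}$, to leading order. Beyond this point it grows linearly in $x$. The precise statements are Theorems 2 and 3.

The relation between $h$ and $\tau_{\rm c}$ in the uniform ensemble was studied heuristically and numerically by Horvat [1]. The limit of $h\tau_{\rm c}$ is printed there as $1/2$, although the asymptotics given for the two factors yield $2$. For the same ensemble, also studied by Chafaï [2], Bordenave, Caputo and Chafaï [3] proved the circular law and $1-o(1)\le\sqrt d\,|\nu|\le2+o(1)$. Calvert, den Hollander and Randall [4] proved that $\pi$ is asymptotically uniform. These results concern typical matrices, whereas the traps found here arise on events of probability at most $e^{-cd\log d}$. Long relaxation times were obtained in [5] in a different way, by broadening the distribution of all matrix elements.

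Several ingredients have precedents. Traps are familiar from random walks in Dirichlet environments [6]. The competition between a Gaussian deviation and one large term is classical for independent sums [7]. Our critical value $2/d$ is an analogue of the transition in contingency tables with prescribed margins, found by Barvinok [8] and developed by Dittmer, Lyu and Pak [9]. As in those works, we transfer very rare events from a product measure to a conditioned one. We know of no earlier large deviation result for $h$ or $\pi$ in this ensemble.

## 2. Preliminaries

Throughout, $d$ is large and
$$
L=\log d,\qquad \omega=\sqrt{L/d},\qquad \Gamma(y)=\frac{d^2y^2}{2\sigma^2}.
$$
The positive constants $c,C$ may change from line to line, and $\tilde O(a)$ denotes a quantity of modulus at most $L^Ca$. The parameters $x$ and $u$ may depend arbitrarily on $d$ within their stated ranges, so the estimates are uniform in them. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\underline1=(1,\dots,1)$.

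The sum $M_i(A)=\sum_{j\in A}M_{ij}$ has the law ${\rm Beta}(|A|,d-|A|)$. In particular the escape probability $\varepsilon_i=1-M_{ii}$ satisfies $\mathbb P(\varepsilon_i\le r)=r^{d-1}$ for $0\le r\le1$. It is independent of $(M_{ij}/\varepsilon_i)_{j\ne i}$, which is uniform on a simplex.

Let $G_i$ be independent ${\rm Gamma}(d)$ variables, independent of $M$. Then the $Y_{ij}=G_iM_{ij}$ are independent standard exponential variables, and $\mathbb E[Y_i\mid M]=dM_i$. Jensen's inequality gives, for convex $F$ and $b<1$,
$$
\mathbb EF(dM_i)\le\mathbb EF(Y_i),\qquad \mathbb Ee^{bdM_i(A)}\le(1-b)^{-|A|}. \tag{2}
$$

### The entropies of the rows

Put
$$
D_i=m-U_i,\qquad \bar D=\frac1d\sum_iD_i,\qquad \Delta=m-h=\sum_i\pi_iD_i,
$$
so that $|D_i|\le L$. Let $\Lambda(t)=\log\mathbb Ee^{tD_1}\ge0$. For $0\le t\le t_0=20\sqrt{dL}$, let $\mathbb P^t$ be the measure under which the rows are independent with density $\rho=e^{tD_i-\Lambda(t)}$ relative to the uniform law.

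**Lemma 1.**

(a) We have $\mathbb P(|D_1|\ge r)\le Ce^{-cdr^2/L^2}$ for $r\ge0$, and $\Lambda(t)=\sigma^2t^2/(2d)+\tilde O(d^{-1/2})$ for $|t|\le4L\sqrt d$. In particular $\mathbb E\rho^2\le d^C$ for $0\le t\le t_0$.

(b) For $0\le y\le L/\sqrt d$ we have $\mathbb P(|\bar D|\ge y)\le e^{-\Gamma(y)+\tilde O(\sqrt d)}$, also conditionally on any one or two rows.

(c) For $0\le y\le2\omega$ we have $\mathbb P(\bar D\ge y)\ge e^{-\Gamma(y)-\tilde O(\sqrt d)}$.

*Proof.* (a) Let $\psi(y)=y\log y-(2-\gamma)y+1$. The derivatives of Euler's gamma function at $2$ and $3$ give $\mathbb E\psi(Y_{11})=0$ and $\mathbb E\psi(Y_{11})^2=\sigma^2$. With $g=G_1/d$,
$$
\bar\psi:=\frac1d\sum_j\psi(Y_{1j})=g(L+\gamma-1-U_1)+g\log g-g+1 .
$$
For $|g-1|\le1/2$ it follows that
$$
\bar\psi=gD_1+O\big((g-1)^2+1/d\big). \tag{3}
$$

The event $|g-1|\le2/\sqrt d$ is independent of $D_1$ and has probability at least $3/4$. On it all $Y_{1j}\le2d$, and $|D_1|\ge r\ge d^{-1/2}$ implies $|\bar\psi|\ge r/2$. The variables $\psi(Y_{1j}\wedge2d)$ have mean $O(e^{-d})$ and modulus at most $CL(1+Y_{1j})$. Bernstein's inequality gives the tail bound for $d^{-1/2}\le r\le L$. For other $r$ it is trivial.

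Define $\bar\psi_*$ like $\bar\psi$, with $Y_{1j}\wedge L^5$ in place of $Y_{1j}$. Taylor's formula and independence give
$$
\log\mathbb Ee^{t\bar\psi_*}=\sigma^2t^2/(2d)+\tilde O(d^{-1/2}).
$$
Outside an event of probability $e^{-cL^5}$ we have $\max_jY_{1j}\le L^5$ and $|g-1|,|D_1|\le L^4/\sqrt d$. Then $t(D_1-\bar\psi_*)=\tilde O(d^{-1/2})$ by (3). Both $\mathbb Ee^{2tD_1}$ and $\mathbb Ee^{2t\bar\psi_*}$ are at most $e^{CL^4}$, the first by the tail bound. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $e^{-cL^5}$ to either generating function. This proves the formula for $\Lambda$. Finally, $\mathbb E\rho^2=e^{\Lambda(2t)-2\Lambda(t)}$.

(b) The unconditioned $D_i$ must have a sum of modulus at least $dy-2L$. Apply Chernoff's bound with $t=\pm dy/\sigma^2$.

(c) We have $\Lambda'(0)=0$ and $\Lambda'(t_0)\ge\Lambda(t_0)/t_0>2.8\,\omega$. So there is $t\in[0,t_0]$ with $\Lambda'(t)=y+2L^4/d$. By (a) and Cauchy–Schwarz, $\mathbb E^tD_1^2\le2L^8/d$. Chebyshev's inequality gives $\mathbb P^t(y\le\bar D\le y+4L^4/d)\ge1/2$. Therefore
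$$
\mathbb P(\bar D\ge y)\ge\exp\big(-tdy+\sigma^2t^2/2-\tilde O(\sqrt d)\big),
$$
and $tdy-\sigma^2t^2/2\le\Gamma(y)$. ∎

### The large matrix elements

Let $J$ have all elements equal to $1/d$, and let $\Pi={\rm Id}-J$. Define
$$
S_{ij}=(M_{ij}-L^2/d)_+,\qquad s_i=\sum_jS_{ij},\qquad \ell_i=1-s_i,\qquad N=(M-S)\Pi .
$$
We call $\ell_i\in[1/d,1]$ the *leak* of state $i$. It is small when row $i$ is concentrated on a few elements. Since $MJ=J$,
$$
M=J+N+S\Pi . \tag{4}
$$

**Lemma 2.** For $0\le t\le t_0$ and $r>0$,
$$
\mathbb P^t\big(\|N\|>L^3/\sqrt d\big)\le e^{-cdL^2},\qquad \mathbb P^t\Big(\sum_is_i\ge r\Big)\le2e^{-dr/4},\qquad \mathbb P(\ell_1\le r)\le(5r)^d .
$$

*Proof.* Condition on the unordered elements of each row. The rows of $M-S$ are then independent uniform permutations of vectors with components in $[0,L^2/d]$. Such a random permutation $Z$ is negatively associated [10]. Thus the mean of a product of non-negative functions of distinct components, all increasing or all decreasing, is at most the product of the means. Separating the positive and negative components of $\xi$ by Cauchy–Schwarz, and using Hoeffding's lemma, we get
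$$
\mathbb E e^{\langle\xi,Z-\mathbb EZ\rangle}\le e^{L^4\|\xi\|^2/(4d^2)} .
$$
The vector $\mathbb EZ$ is constant, so $\Pi$ annihilates it. For unit vectors $v,v'$ it follows that $\mathbb P^t(\langle v,Nv'\rangle\ge L^3/(2\sqrt d))\le e^{-dL^2/4}$. A union bound over two $\frac14$-nets of size $9^d$ proves the first claim.

By (2), $\mathbb Ee^{ds_1/2}\le(1+e^{-L^2})^d$. Since $(e^a-1)^2\le e^{2a}-1$ for $a\ge0$,
$$
\mathbb E^te^{ds_1/4}\le1+(\mathbb E\rho^2)^{1/2}\big(\mathbb Ee^{ds_1/2}-1\big)^{1/2}=1+o(1/d).
$$
This gives the second claim.

For the third, let $r<1/5$ and $\ell_1\le r$. The number $k$ of elements of the row exceeding $L^2/d$ satisfies $1\le k\le rd/L^2$, and the other elements sum to at most $r$. For a given set of $k$ positions, the latter event has probability $\mathbb P({\rm Bin}(d-1,r)\ge d-k)\le2^dr^{d-k}$. There are at most $2^d$ sets, and $r^{-k}\le e^{d/L^2}$. ∎

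Let $\mathcal G$ be the event
$$
\|N\|\le\frac{L^3}{\sqrt d},\qquad \sum_is_i\le L^2,\qquad \sum_iD_i^2\le L^4,\qquad |\bar D|\le\frac L{\sqrt d},\qquad \min_i\varepsilon_i\ge e^{-L^2}.
$$
Lemma 1(a) gives $\mathbb Ee^{cdD_1^2/L^2}\le C$, which controls the third condition. Together with the other estimates this yields
$$
\mathbb P(\mathcal G^c)\le e^{-cdL^2}. \tag{5}
$$

## 3. The stationary distribution and the lower tail of the entropy

We first show that only states with a small leak can hold much stationary probability. Let $\ell_{(1)}\le\ell_{(2)}$ be the two smallest leaks, and define
$$
\mathcal F=\mathcal G\cap\{\ell_{(1)}\ge L^{-13}\},\qquad \mathcal R_i=\mathcal G\cap\{\ell_j\ge L^{-13}\text{ for all }j\ne i\},
$$
$$
\mathcal T_i=\mathcal R_i\cap\big\{|\bar D|\le3\sqrt{(\log L)/d}\big\}.
$$
When a state $i$ is singled out, we write
$$
u_j=\frac{d\pi_j}{1-\pi_i},\qquad c_j=\sum_{k\ne i}M_{kj},\qquad a=u_i\varepsilon_i=\sum_{k\ne i}u_kM_{ki}.
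$$
The last equality is stationarity at $i$. Note that $\sum_{j\ne i}u_j=d$. We also put $Q_j=M_{ij}/\varepsilon_i$ for $j\ne i$, and $Q_i=0$.

**Lemma 3.** On $\mathcal G$ we have $d\pi_j\ell_j\le2L^4(1-\pi_i)$ for all $i\ne j$, and
$$
\|d\pi-\underline1\|\le\frac{4L^7}{\ell_{(1)}},\qquad |\Delta-\bar D|\le\frac{L^{10}}{d\,\ell_{(1)}} . \tag{6}
$$
On $\mathcal R_i$ we have $\sum_{j\ne i}(u_j-1)^2=\tilde O(1)$. On $\mathcal T_i$ we have
$$
u_i=\frac{d(\Delta+o(\omega))}{m-\Delta}. \tag{7}
$$

*Proof.* Let $b_j=\sum_{k\ne i}\pi_k(M-S)_{kj}$ and $\beta=(1-\pi_i)L^2/d$. Then $b_j\le\min(\pi_j,\beta)$ and $\sum_jb_j=\sum_{k\ne i}\pi_k\ell_k$. Hence
$$
\sum_{k\ne i}(\pi_k-b_k)\ell_k=b_i+\sum_{k\ne i}b_ks_k\le\beta(1+L^2).
$$
All terms on the left are non-negative, so $\pi_j\ell_j\le\beta(2+L^2)$. This is the first claim.

By (4), $\|\pi-\underline1/d\|\le(L^3+L^2)\max_j\pi_j$. Together with $\Delta-\bar D=\sum_j(\pi_j-1/d)D_j$, this proves (6).

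On $\mathcal R_i$ the first claim gives $u_j\le2L^{17}$ for $j\ne i$. Since $c_i\le2L^2$, also $a=\tilde O(1)$. Let $u'$ be the vector $(u_j)$ with its $i$th component replaced by zero. By (4), $\|u'M-\underline1\|=\tilde O(1)$. Stationarity reads
$$
u_j=(u'M)_j+aQ_j\qquad(j\ne i), \tag{8}
$$
and the bound on $\sum_{j\ne i}(u_j-1)^2$ follows.

Finally, $u_iU_i\le a(L+\log(e/\varepsilon_i))=\tilde O(1)$. Therefore
$$
h\Big(1+\frac{u_i}d\Big)=\frac1d\sum_ju_jU_j=m-\bar D+\tilde O(1/d).
$$
On $\mathcal T_i$ the right side is $m+o(\omega)$, which gives (7). ∎

### The probability of a trap

Define
$$
I(u)=\begin{cases}u-1-\log u,&1\le u\le2,\\ \log(eu/4),&u\ge2.\end{cases}
$$
This function has a simple meaning. Raising the flow into a state by a factor $\alpha$ costs about $e^{-d(\alpha-1-\log\alpha)}$. Lowering its escape probability to $\alpha/u$ costs about $(\alpha/u)^d$. The best choice is $\alpha=\min(u,2)$, with total cost $e^{-dI(u)}$. The next lemma shows that cooperation among several states does no better.

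**Lemma 4.** Single out state $1$, and let $1\le u\le d^2$.

(a) $\mathbb P(\mathcal R_1,\ u_1\ge u)\le e^{-dI(u)+o(d)}$.

(b) $\mathbb P(\mathcal T_1,\ u_1\ge u)\ge e^{-dI(u)-o(d)}$.

(c) Let $u\to\infty$ and fix $\delta\in(0,1)$. On $\mathcal R_1\cap\{u_1\ge u\}$, outside an event of probability at most $e^{-dI(u)-c(\delta)d}$ with $c(\delta)>0$, we have $\max_{j\ne1}u_j<3/2$ and
$$
|u\varepsilon_1-2|\le\delta,\qquad \max_jQ_j\le\delta,\qquad \sum_{j\ne1}s_j\le\delta,\qquad \max_{j\ne1}|c_j-1|\le\delta .
$$

*Proof.* (a) Put
$$
A=\{1\}\cup\{j:u_j\ge3/2\},\qquad B=\{j\ne1:u_j>1+d^{-1/4}\}.
$$
By Lemma 3, $k=|A|=\tilde O(1)$ and $|B|=\tilde O(\sqrt d)$. There are $e^{o(d)}$ such pairs of sets, so we may fix one. Let $w_j=3/2$ for $j\in B$, and $w_j=1+d^{-1/4}$ otherwise. The stationary flows into and out of $A$ are equal, so $u_1\ge u$ implies
$$
Z:=\sum_{j\notin A}w_jM_j(A)-\frac32\sum_{j\in A\setminus\{1\}}M_j(A^c)-uM_1(A^c)\ge0 .
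$$
We use $\mathbb P(Z\ge0)\le\mathbb Ee^{\theta dZ}$ with $\theta=\min(1-1/u,1/2)$. This mean factorises over the rows.

By (2), the rows outside $A$ contribute at most $\prod_{j\notin A}(1-\theta w_j)^{-k}\le(1-\theta)^{-kd}e^{o(d)}$. Each row in $A\setminus\{1\}$ contributes at most $4^ke^{-3\theta d/2}$. Since $-\log(1-\theta)\le1.4\,\theta$, all rows except the first together contribute at most
$$
(1-\theta)^{-d}\,e^{-(k-1)\theta d/10+o(d)} . \tag{9}
$$

The density of $M_1(A^c)$ is at most $d^ky^{d-k-1}$. So the first row contributes at most
$$
d^k\Big(\max_{0\le y\le1}ye^{-\theta uy}\Big)^{d-k-1}. \tag{10}
$$
The maximum is $e^{1-u}$ for $u\le2$ and $2/(eu)$ for $u\ge2$. In both cases it equals $(1-\theta)e^{-I(u)}$. Multiplying (9) and (10) proves (a).

(b) Fix $\delta\in(0,1/2)$ and let $\alpha=\min(u,2)$. Consider the independent events
$$
\mathcal V=\Big\{\sum_{j\ne1}(M-S)_{j1}\ge\alpha+\delta\Big\},\qquad \mathcal W=\{\varepsilon_1\le\alpha/u\}.
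$$
On $\mathcal V\cap\mathcal R_1$, Lemma 3 and Cauchy–Schwarz give $a\ge\alpha+\delta-\tilde O(d^{-1/2})\ge\alpha$. Hence $u_1\ge u$ on $\mathcal V\cap\mathcal W\cap\mathcal T_1$.

The density of $dM_{j1}$ is $(1+o(1))e^{-y}$ uniformly on $[0,L^2]$. Take $d-1$ independent standard exponential variables. Their sum lies in $[(\alpha+\delta)d,3d]$ with probability at least $e^{-d(I(\alpha)+\delta)-o(d)}$, by the formula for the gamma density. Independently of the sum, their largest ratio to it is at most $L^2/(3d)$ with probability $1-o(1)$. Thus $\mathbb P(\mathcal V)\ge e^{-d(I(\alpha)+\delta)-o(d)}$.

Further, $\mathbb P(\mathcal W)=(\alpha/u)^{d-1}\ge e^{-2dL}$. By (5), Lemma 2 and Lemma 1(b), $\mathbb P(\mathcal T_1^c\mid\mathcal W)\le e^{-d\log L}$. The required probability is therefore at least $\mathbb P(\mathcal W)(\mathbb P(\mathcal V)-e^{-d\log L})$. Use $I(\alpha)+\log(u/\alpha)=I(u)$ and let $\delta\to0$.

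(c) We return to the proof of (a), now with $\theta=1/2$. By (9), sets with $k\ge2$ lose a factor $e^{-d/20}$, so we may take $A=\{1\}$. The failure of each of the four inequalities loses a further exponential factor:

- If $|u\varepsilon_1-2|>\delta$, the maximum in (10) is restricted to $|uy-2|>\delta$. This multiplies it by at most a constant less than one.
- The vector $Q$ is independent of $Z$, and $\mathbb P(\max_jQ_j>\delta)\le d(1-\delta)^{d-2}$.
- For the third inequality, insert $\exp\big(\frac d8(\sum_{j\ne1}s_j-\delta)\big)$ into $\mathbb Ee^{dZ/2}$. For a standard exponential $Y$ and $0\le b\le3/4$ we have $\mathbb Ee^{bY+(Y-L^2)_+/8}\le(1-b)^{-1}+8e^{-L^2/4}$. By (2), the bound gains the factor $(1+o(1))e^{-\delta d/8}$.
- For the fourth, fix $j\ne1$ and insert $\exp\big(bd(\pm(c_j-1)-\delta)\big)$ with $b=\delta/2$. By (2), the bound gains the factor $(1\mp b)^{-(d-1)}e^{\mp bd-b\delta d}\le Ce^{-\delta^2d/4}$. Then sum over $j$ and both signs. ∎

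**Theorem 1.** For $1\le u\le d\log^2d$,
$$
\mathbb P\Big(\frac{d\pi_1}{1-\pi_1}\ge u\Big)=e^{-dI(u)+o(d)} .
$$
In particular, $\mathbb P(\max_i\pi_i\ge u/d)=e^{-dI(u)+o(d)}$ for fixed $u>1$.

*Proof.* By Lemma 4 and (5), it remains to consider $\mathcal G\setminus\mathcal R_1$. There $u_1\ge u$ implies $d\pi_1\ge u/(2L^2)$, so $\ell_1\le4L^6/u$ by Lemma 3. Some other leak is below $L^{-13}$. By Lemma 2 the probability is at most $d(100L^{-7}/u)^d$, which is negligible because $I(u)\le\log u$. ∎

### The competition of the two mechanisms

**Theorem 2.** For $0\le x\le m-1/\log d$, with $x_{\rm c}$ given by (1),
$$
-\log\mathbb P(h\le m-x)=o(d)+\begin{cases}\dfrac{d^2x^2}{2\sigma^2},&x\le x_{\rm c},\\[2mm] d\log\dfrac{e\,d\,x}{4(m-x)},&x\ge x_{\rm c}.\end{cases}
$$

*Proof.* Write $\mathcal E=\{\Delta\ge x\}$. For $x\ge\omega/4$ put
$$
u_*=\frac{dx}{m-x},\qquad \Theta=dI(u_*)=d\log\frac{eu_*}4,\qquad \Psi=\min(\Gamma(x),\Theta).
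$$
In this range $u_*\to\infty$, $u_*\le dL^2$, and $\Theta\le d\log(dxL)\le(1+o(1))dL$. For $x<\omega/4$ put $\Psi=\Gamma(x)$.

Let $z=d(x^2-x_{\rm c}^2)/\sigma^2$. For $\omega/4\le x\le\omega$, substituting (1) gives
$$
\frac2d\big(\Gamma(x)-\Theta\big)=z-\log\frac{dx^2}{\sigma^2L}+o(1)=z+o(1+|z|). \tag{11}
$$
For $x\ge\omega$ we have
$$
\Gamma(x)\ge\Gamma(\omega)>1.7\,dL>\Theta+dL/2. \tag{12}
$$
It therefore suffices to prove $\mathbb P(\mathcal E)=e^{-\Psi+o(d)}$.

*Lower bounds.* By (6), $|\Delta-\bar D|\le w:=L^{23}/d$ on $\mathcal F$. For $x\le\omega$ apply Lemma 1(c) with $y=x+w$. By (5), Lemma 1(b) and Lemma 2, the part of $\{\bar D\ge y\}$ outside $\mathcal F$ is negligible. Thus
$$
\mathbb P(\mathcal E)\ge e^{-\Gamma(x)-\tilde O(\sqrt d)}\qquad(x\le\omega). \tag{13}
$$
For $x\ge\omega/4$ and fixed $\delta>0$, equation (7) shows that $\mathcal T_1\cap\{u_1\ge(1+\delta)u_*\}\subset\mathcal E$. Lemma 4(b), followed by $\delta\to0$, gives
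$$
\mathbb P(\mathcal E)\ge e^{-\Theta-o(d)}\qquad(x\ge\omega/4). \tag{14}
$$

*Exclusion of other mechanisms.* Assign to a matrix the cost
$$
K=\Gamma(\bar D)+d\log\frac1{\ell_{(1)}}+d\log\frac1{\ell_{(2)}} .
$$
On $\mathcal G$ each term lies in $[0,2dL^2]$. Divide this range into intervals of length $d$, choose the two rows, and apply Lemmas 1(b) and 2. This gives $\mathbb P(\mathcal G,K\ge r)\le e^{-r+Cd}$. After discarding an event of probability at most $e^{-\Psi-d}$, we may therefore assume that $\mathcal G$ holds and
$$
K\le\Psi+d\log L . \tag{15}
$$

Take such a matrix in $\mathcal E\setminus\mathcal F$. The second term of $K$ then exceeds $13d\log L$. If $\bar D\ge(1-1/L)x$, then $\Gamma(\bar D)\ge(1-2/L)\Psi\ge\Psi-4d$, which contradicts (15). Hence $\Delta-\bar D>x/L$, and (6) gives
$$
1/\ell_{(1)}\ge dx/L^{11}. \tag{16}
$$

If $x\le d^{-1/2}$, then $\Psi\le2d$, and $K>13d\log L$ contradicts (15). If $d^{-1/2}<x<\omega/4$, then $\Psi\le dL/8$, and (16) contradicts (15). So $x\ge\omega/4$. Now (15), (16) and $\Psi\le d\log(dxL)$ give
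$$
\Gamma(\bar D)+d\log(1/\ell_{(2)})\le13\,d\log L .
$$
Since $26\sigma^2<9$, the matrix belongs to some $\mathcal T_i$. By (7), $u_i\ge u_-$ for a deterministic $u_-=(1-o(1))u_*$. We have shown that, up to probability $e^{-\Psi-d}$,
$$
\mathcal E\subset\mathcal F\cup\bigcup_i\big(\mathcal T_i\cap\{u_i\ge u_-\}\big), \tag{17}
$$
where the union over $i$ is omitted if $x<\omega/4$.

*Upper bounds.* Lemmas 1(b) and 4(a) give
$$
\mathbb P(\mathcal E\cap\mathcal F)\le e^{-\Gamma(\min(x,\omega))+o(d)},\qquad \sum_i\mathbb P(\mathcal T_i,u_i\ge u_-)\le e^{-\Theta+o(d)} . \tag{18}
$$
With (12)–(14) and (17), this completes the proof. ∎

## 4. The correlation decay in the conditioned ensemble

Let $\mathbb P_x=\mathbb P(\,\cdot\mid h\le m-x)$. Call a state $i$ a *trap* if $M_{ii}>1/2$.

**Theorem 3.** Let $0\le x\le m-1/\log d$ and $d\to\infty$. The $\mathbb P_x$-probability that a trap exists tends to $0$ if $\limsup d(x^2-x_{\rm c}^2)<0$, and to $1$ if $\liminf d(x^2-x_{\rm c}^2)>0$.

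For every $x$ in the stated range, including $x=x_{\rm c}$, one of the following holds with $\mathbb P_x$-probability $1-o(1)$.

**(A)** There is no trap, and
$$
\max_j|d\pi_j-1|\to0,\qquad \frac c{\sqrt d}\le|\nu|\le\frac{(\log d)^C}{\sqrt d},\qquad h\tau_{\rm c}\to2 .
$$

**(B)** There is exactly one trap $i$. We have $m-h\sim x$, $h\sim m-x$, and, uniformly in $j\ne i$,
$$
\pi_i\sim\frac xm,\qquad \pi_j\sim\frac{m-x}{dm},\qquad \sum_{k\ne i}M_{ki}\to2,\qquad 1-M_{ii}\sim\frac{2(m-x)}{dx}.
$$
The eigenvalue $\nu$ is real, all eigenvalues other than $1$ and $\nu$ tend uniformly to zero, and
$$
\tau_{\rm c}\sim\frac{dx}{2m}\sim\frac d2\Big(1-\frac hm\Big).
$$

*Proof.* We show that, outside events of $\mathbb P_x$-probability $o(1)$, (A) holds on $\mathcal F$ and (B) holds on the other events in (17). The assertion about the threshold then follows from (11)–(14) and (18).

*Matrices without a trap.* By (12), (14) and (18), we may assume $x\le\omega$. Take $t=dx/\sigma^2$. On $\mathcal E\cap\mathcal F$ we have $\bar D\ge x-w$, so the density of $\mathbb P$ relative to $\mathbb P^t$ is at most $e^{-\Gamma(x)+\tilde O(\sqrt d)}$ there. By (13), there is a constant $C_1$ such that every event $\mathcal A$ satisfies
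$$
\mathbb P_x(\mathcal A\cap\mathcal F)\le e^{L^{C_1}\sqrt d}\;\mathbb P^t(\mathcal A). \tag{19}
$$

By Lemma 2 we may thus assume $\sum_is_i\le8L^{C_1}/\sqrt d$. Then there is no trap, and (4) gives $\|M-J\|=\tilde O(d^{-1/2})$. A left eigenvector for $\nu$ has zero sum, so $|\nu|\le\|M-J\|$.

By (6), $\|d\pi-\underline1\|=\tilde O(1)$ on $\mathcal F$. Stationarity then gives
$$
d\pi_j=\sum_k(M-S)_{kj}+\tilde O(d^{-1/2}).
$$
Under $\mathbb P^t$ this sum has independent terms in $[0,L^2/d]$ and mean $1-\mathbb E^ts_1=1-o(1)$. By Hoeffding's inequality, it deviates from its mean by more than $d^{-1/5}$ with probability at most $2e^{-2d^{3/5}/L^4}$. Now (19) gives $\max_j|d\pi_j-1|\to0$.

For the lower bound on $|\nu|$ we use $|\nu|^{d-1}\ge|\det M|$ and the following result of Rudelson and Vershynin [11]. If a vector has independent components with densities bounded by $1$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $C^k$.

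Form $Y_i=G_iM_i$ under $\mathbb P^t$ as before. Then $|\det Y|=\prod_{k=1}^d\delta_k$, where $\delta_k$ is the distance of row $d-k+1$ from the span of the preceding rows. Conditionally on those rows, the quoted result, Cauchy–Schwarz and $\mathbb E\rho^2\le d^C$ give
$$
\mathbb P^t(\delta_k\le r\sqrt k)\le d^C(Cr)^{k/2}\qquad(r>0).
$$
Integrating this bound, capped at $1$, shows that the conditional mean of $(\delta_k/\sqrt k)^{-1/4}$ is at most $Cd^{C/k}$. Multiplying over $k$ gives $\mathbb E^t(|\det Y|/\sqrt{d!})^{-1/4}\le C^d$.

Now $\det Y=\det M\prod_iG_i$, with independent factors, and $\mathbb EG_i^{-1/4}\ge d^{-1/4}$. Hence $\mathbb E^t(d^{d/2}|\det M|)^{-1/4}\le C^d$. For small $c$, Markov's inequality gives
$$
\mathbb P^t\big(|\det M|\le(c/\sqrt d)^d\big)\le e^{-d}.
$$
By (19) the lower bound on $|\nu|$ follows. Thus $\tau_{\rm c}\sim2/L$. Since $h\sim L$ on $\mathcal F$, (A) is proved.

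*Matrices with a trap.* Let $x\ge\omega/4$, and work on $\mathcal E\cap\mathcal T_i\cap\{u_i\ge u_-\}$. Apply Lemma 4(a) with $u=(1+\delta)u_*$ and Lemma 4(c) with $u=u_-$. By (14), the exceptional events have $\mathbb P_x$-probability $o(1)$, even after summing over $i$. Letting $\delta$ tend to zero slowly, we may assume $\max_{j\ne i}u_j<3/2$ and
$$
u_i\sim u_*,\qquad a\to2,\qquad \max_jQ_j\to0,\qquad \sum_{j\ne i}s_j\to0,\qquad \max_{j\ne i}|c_j-1|\to0 . \tag{20}
$$

It follows that $\pi_i=u_i/(d+u_i)\sim x/m$, that $1-\pi_i\sim(m-x)/m$, and that $\varepsilon_i\sim2/u_*\to0$. The other diagonal elements tend to zero, so $i$ is the only trap. By (7), the product of $\Delta/x$ and $(m-x)/h$ tends to $1$. Both factors are at least $1$, so each tends to $1$.

For every $j$, Lemma 3 and (20) give, uniformly,
$$
(u'M)_j-c_j=\sum_{k\ne i}(u_k-1)(M-S)_{kj}+\sum_{k\ne i}(u_k-1)S_{kj}=o(1).
$$
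For $j=i$ this says $c_i=a+o(1)\to2$. For $j\ne i$ it gives $u_j\to1$ by (8).

It remains to find the spectrum. Let $\tilde M$ be $M$ with row $i$ replaced by $Q$, and put $W=\tilde M-J$. By (4), (20) and $\|Q\|^2\le\max_jQ_j$, we have $\|W\|\to0$. With $e_i$ the $i$th basis column, it follows that
$$
\|M-(J+e_ie_i^T)\|\to0 .
$$
The matrix $J+e_ie_i^T$ is symmetric, and its non-zero eigenvalues are $1\pm d^{-1/2}$. Apply the Bauer–Fike theorem along the segment joining it to $M$. By continuity of the spectrum, $M$ has exactly two eigenvalues $1+o(1)$, and all others are $o(1)$. One of the two is the simple eigenvalue $1$. The other is $\nu$, which is real because the spectrum is closed under conjugation.

Let $Mf=\nu f$ with $f\ne0$ real. The matrices ${\rm Id}-M$ and ${\rm Id}-\tilde M$ differ only by the factor $\varepsilon_i$ in row $i$. Therefore
$$
(\nu-\tilde M)f=\kappa e_i,\qquad \kappa=(1-\nu)(1/\varepsilon_i-1)f_i .
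$$
Since $\Pi\tilde M=\Pi W\Pi$, applying $\Pi$ gives $(\nu-\Pi W)\Pi f=\kappa\Pi e_i$. Here $\nu-\Pi W={\rm Id}+o(1)$ in norm. The vector $f$ is not constant, so $\kappa\ne0$, and we scale $f$ to make $\kappa=1$.

Then $\|\Pi f-e_i\|\to0$, so $f_i-f_j\to1$ uniformly in $j\ne i$. As $\pi f=0$,
$$
f_i=\sum_{j\ne i}\pi_j(f_i-f_j)\sim1-\pi_i .
$$
The equation $\kappa=1$ now gives
$$
1-\nu\sim\frac{\varepsilon_i}{1-\pi_i}=\frac a{d\pi_i}\sim\frac{2m}{dx},
$$
which proves (B). ∎

Low entropy can also be favoured by a Gibbs weight instead of a constraint. The entropy then drops abruptly from about $\log d$ to order one.

**Corollary.** Fix $b>0$ and give $M$ a density proportional to $e^{-bdh}$ relative to $\mathbb P$. If $b<1$, then $h>m-1$ with probability $1-o(1)$. If $b>1$, then $h\to1/b$ and $\tau_{\rm c}/d\to1/2$ in probability.

*Proof.* Since $0\le h\le L$, the probability of $h\le m-1$ is at most $e^{bdL}\,\mathbb P(h\le m-1)=e^{-(1-b+o(1))dL}$. This settles the case $b<1$.

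Since $e^{-bdh}=bd\int_h^\infty e^{-bd\eta}\,{\rm d}\eta$, the new measure is a mixture of the measures $\mathbb P(\cdot\mid h\le\eta)$. The mixing density is proportional to
$$
p(\eta)=(edm/4)^d\,e^{-bd\eta}\,\mathbb P(h\le\eta).
$$
For $1/L\le\eta\le m-1$, Theorem 2 gives
$$
\frac1d\log p(\eta)=\log\eta-b\eta-\log(1-\eta/m)+o(1).
$$
By convexity, $0\le-\log(1-\eta/m)\le\eta(\log m)/(m-1)=o(\eta)$. For $b>1$, the integrals of $p$ over $\eta<1/L$ and over $\eta>m-1$ are at most $e^{-d\log L+o(d)}$ and $e^{-(b-1-o(1))dL}$, respectively. So $\eta$ concentrates at the maximiser $1/b$ of $\log\eta-b\eta$, and Theorem 3 applies with $x=m-\eta$. ∎

## 5. Conclusions

For $1/\log d\le\eta\le m$ we have described the uniform ensemble of large Markov matrices conditioned on $h\le\eta$. Away from the critical point, the entropy determines the correlation decay time to leading order. The relation $h\tau_{\rm c}\to2$ survives an entropy deficit up to $x_{\rm c}\sim\sigma\sqrt{(\log d)/d}$. It is then replaced by $\tau_{\rm c}\sim\frac d2(1-h/m)$, and intermediate values of $\tau_{\rm c}$ have vanishing probability even at the critical point.

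In particular, a uniformly chosen matrix whose entropy is at most a fixed constant has $\tau_{\rm c}\sim d/2$, whatever that constant is. Its chain spends almost all of its time in one state. An entropy constraint alone therefore does not produce the rapidly mixing chains with spread-out stationary distribution that one would want as models of chaotic systems.

The results are asymptotic, and the powers of $\log d$ in the proofs have not been optimised. We have not treated entropies above $m$ or below $1/\log d$, the limit of $\sqrt d\,|\nu|$ in the phase without a trap, or the relative weights of the two phases when $d(x^2-x_{\rm c}^2)\to0$.
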